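# Zeroth-Order Stochastic Block Tests of Stationarity for Nonconvex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-phase zeroth-order methods end by checking which of several candidate points is nearly stationary. The usual check estimates the whole gradient, at a cost linear in the dimension $n$. We ask how many function values are needed when the constraints and the regularizer split into $b$ blocks of dimension at most $m$. We construct a zeroth-order stochastic block stationarity test (ZS-BST) that replaces the factor $n$ by $\ln b+m\ln(2+M^2/\epsilon)$, where $M$ bounds the gradient and $\epsilon$ is the tolerance. We prove that every adaptive randomized test must pay a factor $\ln b+m$, even for linear objectives. For many blocks of bounded dimension, the complexity at constant confidence is therefore $\Theta((M^2+\sigma^2)\epsilon^{-1}\ln n)$, where $\sigma^2$ is the gradient variance. The logarithm is absent for smooth unconstrained problems. We also show that tests based on the standard Gaussian samples must pay a factor $n^{1-o(1)}$, and that the Frank–Wolfe gap can be tested without the term $\ln b$.

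## 1 Introduction

Consider the stochastic composite problem
$$\min_{x\in X}\{f(x)+\chi(x)\},\qquad f(x)=\mathbb E[F(x,\xi)],\tag{1.1}$$
in which $f$ is smooth and possibly nonconvex, and
$$X=X_1\times\cdots\times X_b\subseteq\mathbb R^n,\qquad \chi(x)=\sum_{s=1}^b\chi_s(x^{(s)}).$$
Each $X_s\subseteq\mathbb R^{n_s}$ is closed and convex, and each $\chi_s:\mathbb R^{n_s}\to\mathbb R$ is convex. These data are known, while $f$ is accessible only through a stochastic zeroth-order oracle (SZO). Stationarity is measured by the squared norm $\mathcal R(x)$ of the generalized projected gradient. A random point is an $(\epsilon,\Lambda)$-solution if $\mathcal R>\epsilon$ there with probability at most $\Lambda$.

Such solutions are commonly computed by the two-phase technique of Ghadimi and Lan [9], extended to composite problems in [10]. Independent runs produce candidates, and a post-optimization phase chooses among them. Yu and Ho [21] developed the technique for zeroth-order block mirror descent (ZS-BMD) and block conditional gradient (ZS-BCCG) methods. Their complexity bound is
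$$\mathcal O\Big\{\frac{bn}{\epsilon}\log\frac1\Lambda+\frac{b^2n(M^2+\sigma^2)}{\epsilon^2}\log\frac1\Lambda+\frac{n(M^2+\sigma^2)}{\Lambda\epsilon}\log^2\frac1\Lambda\Big\}.\tag{1.2}$$
The last term pays for the post-optimization phase, which is the one part of their scheme that makes no use of the blocks. It estimates $n$ partial derivatives in order to learn the single number $\mathcal R(x)$. This suggests the question: *how many function values does it take to check that a given point of a block problem is stationary?*

We know of no earlier answer. Query lower bounds such as [13] concern finding a stationary point. Robust mean estimation [18] repairs the factor $1/\Lambda$ in (1.2), but leaves the factor $n$. When $X=\mathbb R^n$ and $\chi=0$, the norm sketch of [1] removes the dimension from the Euclidean problem. Indeed, $\langle\nabla f(x),u\rangle\sim N(0,\|\nabla f(x)\|^2)$ for a standard Gaussian $u$, and $\mathcal O(1+\sigma^2/\epsilon)$ difference quotients along $u$ estimate this number well enough. With constraints, the projected gradient is a nonlinear function of $\nabla f(x)$, and this argument fails.

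The closest techniques come from sketching and adaptive sensing. Precision sampling [3, 15] rescales coordinates at random to estimate norms and to sample coordinates, at a polylogarithmic cost for the exponent 2. We use its exponential form [2], together with the repeated elimination idea of distilled sensing [12]. The lower bound in [3] concerns the precision sampling primitive, and does not apply to arbitrary measurements. For adaptive linear measurements, lower bounds are known for detection [4] and estimation [5]. Locating one dominant coordinate takes $\Theta(\log\log n)$ measurements [14, 19]. We will see that testing stationarity on a box is exponentially harder than that task.

Our contributions are as follows.

**(i)** ZS-BST distinguishes $\mathcal R(x)\le\epsilon/2$ from $\mathcal R(x)>\epsilon$, with error probability $\Lambda$, using
$$\mathcal O\Big\{\Big(1+\frac{M^2+\sigma^2}{\epsilon}\Big)\Big[\ln b+m\ln\Big(2+\frac{M^2}{\epsilon}\Big)\Big]\ln\frac2\Lambda\Big\}$$
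calls. It allows arbitrary convex blocks, regularizers and Bregman distances. It needs no sparsity, and only a second moment of the noise.

**(ii)** For large $b$, every test needs $\Omega((M^2+\sigma^2)\epsilon^{-1}(\ln b+m))$ calls in the worst case. The term $\ln b$ comes from an inequality for adaptive procedures that controls all scales at once (Lemma 6). It is needed even to choose between two opposite corners of a cube.

**(iii)** The choice of directions is essential. No processing of the standard Gaussian samples used in [9, 10, 21] can lower the exponent of $n$.

**Notation.** All norms written $\|\cdot\|$ are Euclidean. We put $\mathcal B=\{1,\dots,b\}$, $m=\max_s n_s$ and $\ell(t)=1+\ln t$. The matrix $U_s$ embeds $\mathbb R^{n_s}$ as the $s$th block of $\mathbb R^n$, and $\nabla_s=U_s^T\nabla$. The positive and negative parts of $v$ are $v_+$ and $v_-$. Implicit constants are absolute.

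## 2 Preliminary

In one SZO call, a procedure chooses $y,y'\in\mathbb R^n$ and receives $F(y,\xi)$ and $F(y',\xi)$ for a fresh sample $\xi$. Only these calls are counted. We use the assumptions of [21], except that no block Lipschitz constants are needed. The constants $\sigma$, $L_f$ and $M>0$ are known.

**Assumption 1.** For $x\in X$, $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2.** Almost surely, $\nabla F(\cdot,\xi)$ is $L_f$-Lipschitz on $\mathbb R^n$.

**Assumption 3.** For $x\in X$, $\|\nabla f(x)\|\le M$.

Fix a point $x\in X$, a stepsize $\alpha>0$, and differentiable 1-strongly convex functions $\phi_s$ with Bregman divergences $D_{\phi_s}$. For $v\in\mathbb R^{n_s}$, let
$$P_s(v)=\arg\min_{y\in X_s}\Big\{\langle v,y\rangle+\frac1\alpha D_{\phi_s}(y,x^{(s)})+\chi_s(y)\Big\},\qquad r_s(v)=\frac1\alpha\|x^{(s)}-P_s(v)\|.$$
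The stationarity measure of [21] is
$$\mathcal R=\mathcal R(x)=\sum_{s=1}^b r_s(\nabla_sf(x))^2.$$
An **$(\epsilon,\Lambda)$-test** accepts with probability at least $1-\Lambda$ when $\mathcal R\le\epsilon/2$, and rejects with probability at least $1-\Lambda$ when $\mathcal R>\epsilon$. It must do so for every $F$ satisfying the assumptions. It may be randomized and adaptive, and its cost is its maximal number of calls.

**Lemma 1** ([21, Lemmas 3 and 4]). *The map $P_s$ is $\alpha$-Lipschitz. Hence $r_s$ is 1-Lipschitz.*

We also need a standard estimate on order statistics.

**Lemma 2.** *Let $v_s\ge0$ with $\sum_sv_s\le V$, let $t_s$ be independent exponential variables of mean 1, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $j$ the $j$th largest of the numbers $v_s/t_s$ is at most $6V/(\delta j)$.*

*Proof.* See Appendix. ∎

## 3 Constrained composite testing: ZS-BST

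### 3.1 ZS-BST method

Throughout this section, $\delta=10^{-3}$ and $C_0$ is a sufficiently large absolute constant.

A *system of dimension $d$* consists of known matrices $Q_s\in\mathbb R^{d_s\times n_s}$ with $d_s\le d$, and known 1-Lipschitz functions $h_s:\mathbb R^{d_s}\to\mathbb R$. Put
$$Z_s=Q_s\nabla_sF(x,\xi),\qquad z_s=\mathbb E Z_s.$$
Block $s$ is *low* if $h_s(z_s)\le0.9$, and *high* if $h_s(z_s)\ge1.1$. In the analysis we use weights $w_s\ge\mathbb E\|Z_s\|^2$ and write $w(A)=\sum_{s\in A}w_s$. The procedures do not know these weights.

> **Procedure Filter$(A,W,p)$**, for $A\subseteq\mathcal B$, $W\ge1$, $p\in(0,1)$.
>
> Set $N=\lceil25000\,W\ln(5^d/p)\rceil$.
>
> **Step** $k=1,\dots,N$: Draw independent $\gamma_{k,s}\sim N(0,I_{d_s})$ for $s\in A$, and set $u_k=\sum_{s\in A}U_sQ_s^T\gamma_{k,s}$. Choose $\mu_k>0$ with $\mu_kL_f\|u_k\|^2\le1/50$. Let $y_k$ be the quotient
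> $$\frac{F(x+\mu_ku_k,\xi_k)-F(x,\xi_k)}{\mu_k}$$
> clipped to $[-40W,40W]$.
>
> **Output** $\{s\in A:h_s(\hat z_s)\ge1\}$, where $\hat z_s=N^{-1}\sum_ky_k\gamma_{k,s}$.

**Lemma 3.** *If $w(A)\le W$, then $\mathrm{Prob}\{\|\hat z_s-z_s\|\ge0.1\}\le p$ for each $s\in A$. Thus a given low block is kept, or a given high block is dropped, with probability at most $p$.*

*Proof.* See Appendix. ∎

Dropped blocks contribute no variance to later queries. Repeated filtering therefore becomes geometrically cheaper.

> **Procedure Sieve$(A,W,W')$**, for $W\ge W'\ge1$.
>
> Set $A_0=A$. For $l=0,1,\dots$, as long as $4^{-l}W>W'$, set
> $$A_{l+1}=\mathrm{Filter}(A_l,\,2\cdot4^{-l}W,\,2^{-l}\delta).$$
> **Output** the last set.

**Lemma 4.** *Sieve makes $\mathcal O(dW)$ calls. Let $H$ be the set of blocks that are not low, and suppose $w(A)\le W$ and $w(H)\le W'$. Fix a high block of $A$, if there is one. With probability at least $1-10\delta$, the output has weight at most $2W'$ and contains that block.*

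*Proof.* Round $l$ costs $\mathcal O(4^{-l}W(d+l))$, and these costs sum to $\mathcal O(dW)$.

We maintain the invariant $w(A_l\setminus H)\le4^{-l}W$, which holds for $l=0$. If it holds when round $l$ is run, then $w(A_l)\le2\cdot4^{-l}W$, so Lemma 3 applies. The conditional mean of $w(A_{l+1}\setminus H)$ is then at most $2^{-l}\delta\,4^{-l}W$. By Markov's inequality, the invariant fails at $l+1$ with probability at most $4\cdot2^{-l}\delta$. The fixed block is dropped with probability at most $2^{-l}\delta$.

These probabilities sum to at most $10\delta$. At termination $4^{-l}W\le W'$, which gives the weight bound. ∎

The next procedure rescales the blocks so that the sum $\mathcal R$ can be read from a maximum. It first sieves one-dimensional projections of the blocks. This is what prevents $m$ from multiplying $\ln b$.

> **Procedure Trial$(\theta)$.**
>
> **Step 0**: Set $\kappa=1+(M^2+\sigma^2)/\theta$, $\kappa_0=1+M^2/\theta$, and
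> $$W_0=C_0\kappa\,\ell(b),\qquad W_1=C_0\kappa\,\ell(\min\{b,\kappa_0\}),\qquad W_2=C_0\kappa.$$
> Independently draw exponential variables $t_s$ of mean 1 and vectors $\beta_s\sim N(0,I_{n_s})$. Define the *vector system*
> $$Q_s=\frac{I_{n_s}}{\sqrt{\theta t_s}},\qquad h_s(z)=\frac{r_s(\sqrt{\theta t_s}\,z)}{\sqrt{\theta t_s}},$$
> and the *scalar system*
> $$Q'_s=\frac{\beta_s^T}{\delta\sqrt{\theta t_s}},\qquad h'_s(z)=h_s(0)+|z|.$$
> **Step 1**: In the scalar system, compute $A'=\mathrm{Sieve}(\mathcal B,W_0,W_1)$.
>
> **Step 2**: In the vector system, compute $A''=\mathrm{Sieve}(A',2W_1,W_2)$.
>
> **Step 3**: In the vector system, compute $\mathrm{Filter}(A'',2W_2,\delta/b)$. Raise an *alarm* if the result is nonempty.

> **ZS-BST method.**
>
> **Input**: $x\in X$, $\epsilon>0$, $\Lambda\in(0,1)$.
>
> **Step 0**: If $\sum_sr_s(0)^2>2M^2+2\epsilon$, reject.
>
> **Step 1**: For every integer $j\ge0$ with $\theta_j:=2^j\epsilon\le6M^2+4\epsilon$, run $\lceil5000\ln(2^{j+1}/\Lambda)\rceil$ independent copies of Trial$(\theta_j)$.
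>
> **Output**: Reject if, for some $j$, more than half of the copies raise an alarm. Otherwise accept.

**Theorem 1.** *Under Assumptions 1–3, ZS-BST is an $(\epsilon,\Lambda)$-test. It makes $\mathcal O(\mathbf N_\epsilon\ln(2/\Lambda))$ calls, where*
$$\mathbf N_\epsilon=\Big(1+\frac{M^2+\sigma^2}{\epsilon}\Big)\Big[\ln b+m\,\ell\big(\min\{b,\,1+M^2/\epsilon\}\big)\Big].\tag{3.1}$$

*Proof.* Lemma 1 shows that the $h_s$ are 1-Lipschitz, and that
$$\sum_sr_s(0)^2\le2\mathcal R+2M^2,\qquad \mathcal R\le2\sum_sr_s(0)^2+2M^2.\tag{3.2}$$

We first analyze Trial$(\theta)$ under the condition $\mathcal R\le2\theta$. Let $z_s$ refer to the vector system. Since $h_s(z_s)=r_s(\nabla_sf(x))/\sqrt{\theta t_s}$, independence gives
$$\mathrm{Prob}\{\max_sh_s(z_s)\ge y\}=1-\exp\Big(-\frac{\mathcal R}{\theta y^2}\Big),\qquad y>0.\tag{3.3}$$

For both systems we use the weights $w_s=v_s/t_s$, where
$$v_s=\theta^{-1}\,\mathbb E_\xi\big[\|\nabla_sF(x,\xi)\|^2+\delta^{-2}\langle\beta_s,\nabla_sF(x,\xi)\rangle^2\big].$$
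The mean of $\sum_sv_s$ is at most $2\kappa/\delta^2$. Apply Markov's inequality, and then Lemma 2 conditionally on the $\beta_s$. Except with probability $2\delta$,
$$w(A)\le12\,\delta^{-4}\kappa\,\ell(|A|)\qquad\text{for all nonempty }A\subseteq\mathcal B.\tag{3.4}$$

Let $H$ and $H'$ be the sets of blocks that are not low in the vector and scalar systems, respectively. Using $\mathrm{Prob}\{t_s<a\}\le a$ and (3.2), we get
$$\mathbb E|H|\le\frac{\mathcal R}{0.81\,\theta}<3,\qquad \mathbb E|H'|\le\frac{2}{0.81\,\theta}\Big(\sum_sr_s(0)^2+\frac{M^2}{\delta^2}\Big)=\mathcal O(\kappa_0).$$
Hence $|H|=\mathcal O(1)$ and $|H'|=\mathcal O(\min\{b,\kappa_0\})$, except with a further probability $2\delta$. For large $C_0$, (3.4) now yields
$$w(\mathcal B)\le W_0,\qquad w(H')\le W_1,\qquad w(H)\le W_2.\tag{3.5}$$

Let $s^*$ maximize $h_s(z_s)$. Both $s^*$ and $z_{s^*}$ are independent of the $\beta_s$. Therefore $|\langle\beta_{s^*},z_{s^*}\rangle|\ge\delta\|z_{s^*}\|$, except with probability $\delta$. In that case
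$$h'_{s^*}\big(\langle\beta_{s^*},z_{s^*}\rangle/\delta\big)\ge h_{s^*}(0)+\|z_{s^*}\|\ge h_{s^*}(z_{s^*}).$$
So if $s^*$ is high in the vector system, it is also high in the scalar system.

By (3.5), Lemma 4 applies to Step 1 and then to Step 2. Except with probability $20\delta$, we have $w(A'')\le2W_2$, and $s^*\in A''$ if $s^*$ is high. By Lemma 3 and a union bound, Step 3 then keeps all high blocks of $A''$ and drops all low ones, except with probability $\delta$.

Thus, outside an event of probability $26\delta$, there is an alarm if some block is high, and no alarm if all blocks are low. By (3.3),
$$\mathrm{Prob}\{\text{alarm}\}\ \begin{cases}\le1-e^{-1/1.62}+26\delta<0.49,&\mathcal R\le\theta/2,\\[2pt] \ge1-e^{-1/1.21}-26\delta>0.51,&\theta<\mathcal R\le2\theta.\end{cases}$$
In either case, Hoeffding's inequality shows that the majority at level $j$ is wrong with probability at most $2^{-j-1}\Lambda$.

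If $\mathcal R\le\epsilon/2$, then Step 0 of ZS-BST does not reject, by (3.2), and the first case applies at every level. If $\mathcal R>\epsilon$ and Step 0 does not reject, then $\mathcal R\le6M^2+4\epsilon$, by (3.2). The second case then applies at one of the levels that is run. This proves correctness.

The three steps of a trial cost $\mathcal O(W_0)$, $\mathcal O(mW_1)$ and $\mathcal O((m+\ln b)W_2)$ calls. Since $\theta_j\le6M^2+4\epsilon$, the value of $\kappa$ at level $j$ is at most $7\cdot2^{-j}(1+(M^2+\sigma^2)/\epsilon)$. A trial at that level therefore costs $\mathcal O(2^{-j}\mathbf N_\epsilon)$. Summing over the levels and copies finishes the proof. ∎

### 3.2 Two-phase optimization scheme with ZS-BST

> **Two-phase scheme.**
>
> **Optimization phase**: Compute $S=\lceil\log_2(2/\Lambda)\rceil$ independent candidates $\bar x_i$ with $\mathbb E\,\mathcal R(\bar x_i)\le\epsilon/4$, for example by ZS-BMD or approximate ZS-BCCG [21].
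>
> **Post-optimization phase**: Apply ZS-BST with parameters $(\epsilon,\Lambda/(2S))$ to each candidate.
>
> **Output** an accepted candidate, or $\bar x_1$ if there is none.

**Corollary 1.** *The output is an $(\epsilon,\Lambda)$-solution. The post-optimization phase makes $\mathcal O(\mathbf N_\epsilon\ln^2(2/\Lambda))$ calls.*

*Proof.* By Markov's inequality and independence, some candidate has $\mathcal R\le\epsilon/2$, except with probability $2^{-S}\le\Lambda/2$. All tests are correct, except with probability $\Lambda/2$. Then some candidate is accepted, and every accepted candidate has $\mathcal R\le\epsilon$. The cost follows from Theorem 1. ∎

For box constraints and $\ell_1$ regularization we have $m=1$. The factor $n/\Lambda$ in the last term of (1.2) then becomes $\ell(n)$. The cost of the optimization phase is unchanged.

### 3.3 For the Frank–Wolfe gap

Suppose that $X_s$ has diameter at most $D_s\in(0,\infty)$, and put $D^2=\sum_sD_s^2$. The second stationarity measure in [21] is the generalized Frank–Wolfe gap
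$$\mathcal G=\sum_s\mathfrak g_s(\nabla_sf(x)),\qquad \mathfrak g_s(v)=\max_{y\in X_s}\{\langle v,x^{(s)}-y\rangle+\chi_s(x^{(s)})-\chi_s(y)\}.$$
Each $\mathfrak g_s$ is nonnegative and $D_s$-Lipschitz.

**Theorem 2.** *Let $\bar\kappa=1+D^2(M^2+\sigma^2)/\epsilon^2$. Under Assumptions 1–3, one can distinguish $\mathcal G\le\epsilon/2$ from $\mathcal G>\epsilon$, with error probability $\Lambda$, using $\mathcal O(\bar\kappa(m+\ln\bar\kappa)\ln(2/\Lambda))$ calls.*

*Proof.* If $\sum_s\mathfrak g_s(0)>\epsilon+DM$, then $\mathcal G>\epsilon$ and we reject. Otherwise draw $t_s$ as before, and use the system
$$Q_s=\frac{D_s}{\epsilon t_s}I_{n_s},\qquad h_s(z)=\frac{\mathfrak g_s(\epsilon t_sz/D_s)}{\epsilon t_s}.$$
Put $\lambda=M^2/(\delta\epsilon)$, $p_s=(\mathfrak g_s(0)+\lambda D_s^2)/\epsilon$ and $A=\{s:t_s\le p_s\}$. Raise an alarm if $\mathrm{Filter}(A,C_0\bar\kappa,\delta/(C_0\bar\kappa))$ is nonempty.

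The probability that some high block lies outside $A$ is at most
$$\sum_s\frac{(D_s\|\nabla_sf(x)\|-\lambda D_s^2)_+}{\epsilon}\le\sum_s\frac{\|\nabla_sf(x)\|^2}{4\lambda\epsilon}\le\delta.$$
Take $w_s=(v_s/t_s)^2$ with $v_s=D_s(\mathbb E\|\nabla_sF(x,\xi)\|^2)^{1/2}/\epsilon$. Then $\sum_sv_s\le\sqrt{\bar\kappa}$. By Lemma 2 and the convergence of $\sum_j j^{-2}$, we have $w(\mathcal B)\le C_0\bar\kappa$, except with probability $\delta$. Also $\mathbb E|A|\le\sum_sp_s\le C_0\bar\kappa$, so errors of the filter add at most $\delta$ to the failure probability.

Finally, $\mathrm{Prob}\{\max_sh_s(z_s)\ge y\}=1-e^{-\mathcal G/(\epsilon y)}$. The alarm probability is thus below $0.43$ if $\mathcal G\le\epsilon/2$, and above $0.59$ if $\mathcal G>\epsilon$. Take the majority of $\mathcal O(\ln(2/\Lambda))$ repetitions. ∎

At a fixed relative accuracy, the cost of testing $\mathcal G$ therefore does not grow with $b$. The next section shows that this fails for $\mathcal R$.

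## 4 Lower complexity bounds

In this section $\phi_s=\frac12\|\cdot\|^2$ and $\alpha=1$. The tested point is $x=0$.

**Theorem 3.** *There are absolute constants $c>0$ and $b_0$ with the following property. Let $m\ge1$, $b\ge b_0$ and $M^2\ge100\epsilon$. Suppose that $\sigma\ge M$ or $b\ge(M^2/\epsilon)^2$. Then there are $b$ compact convex blocks $X_s$ with $n_s\le m$, and norms $\chi_s$, for which every $(\epsilon,1/3)$-test needs at least*
$$c\,\frac{M^2+\sigma^2}{\epsilon}\,(\ln b+m)$$
*calls. This holds even if $F(\cdot,\xi)$ is known to be linear.*

We prove the bound with the factor $\ln b$ in Section 4.1. This suffices when $m\le10\ln b$. The remaining case is treated in Section 4.2.

Multiplying $X$, $\chi$ and a linear $F$ by $\sqrt\epsilon$ multiplies $\mathcal R$ by $\epsilon$. So in all proofs we take $\epsilon=1$ and $M\ge10$. "With high probability" means with probability tending to 1 as $b\to\infty$, uniformly in the other parameters.

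A *$(T,\rho)$-procedure* for an unknown vector $g$ observes
$$\langle u_t,g\rangle+\rho\eta_t,\qquad t=1,\dots,T,$$
and then accepts or rejects. The $\eta_t$ are independent $N(0,1)$ variables. Each $u_t$ has norm at most 1, and is a function of a random seed and the earlier observations.

**Lemma 5.** *Let $\Psi(g)$ be the probability that a procedure with at most $N$ SZO calls accepts, in one of the following two settings:*

*(a) $F(y,\xi)=\langle g+\xi,y\rangle$, with $\xi\sim N(0,\rho^2I)$;*

*(b) $F(y,\xi)=\langle g+\omega,y\rangle$, where $\omega\sim N(0,\rho^2I)$ is drawn once, and the probability is averaged over $\omega$.*

*Then $\Psi$ is the acceptance probability of a $(2N,\rho)$-procedure.*

*Proof.* See Appendix. ∎

For Theorem 3 we use (a) when $\sigma\ge M$, and the noiseless setting (b) otherwise. In (a) we put $\omega=0$, so that $\nabla f=g+\omega$ in both settings. We write $T=2N$.

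### 4.1 For the number of blocks

The following inequality is the main step. Its right side does not depend on how many scales $a$ contribute to the left side.

**Lemma 6.** *The acceptance probability $\Psi$ of a $(T,\rho)$-procedure is smooth, with bounded derivatives of each order. For every $g$,*
$$\sum_i\int_0^\infty\big|\Psi(g+ae_i)-\Psi(g-ae_i)-2a\,\partial_i\Psi(g)\big|\,\frac{da}{a^3}\le\frac{8T}{\rho^2}.\tag{4.1}$$

*Proof.* All expectations below refer to the run on $g$. The Gaussian likelihood ratio gives
$$\Psi(g+v)=\mathbb E\Big[\mathbf 1_{\rm accept}\exp\Big(\frac1\rho\sum_t\langle u_t,v\rangle\eta_t-\frac1{2\rho^2}\sum_t\langle u_t,v\rangle^2\Big)\Big].\tag{4.2}$$
Since $\|u_t\|\le1$, we may differentiate under the expectation. This proves the first claim.

Fix $i$. Realize $\eta_t$ as $B_t-B_{t-1}$ for a Brownian motion $B$ independent of the seed. For $0\le\tau\le T$, put
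$$Y_\tau=\frac1\rho\int_0^\tau u_{\lceil t\rceil,i}\,dB_t,\qquad V_\tau=\frac1{\rho^2}\int_0^\tau u_{\lceil t\rceil,i}^2\,dt.$$
Then $Y_\tau$ is a continuous martingale with quadratic variation $V_\tau\le T/\rho^2$. Write $Y=Y_T$, $V=V_T$ and $Y^*=\max_\tau|Y_\tau|$. We have $\mathbb EY^2=\mathbb EV$, and $\mathbb E(Y^*)^2\le4\,\mathbb EV$ by Doob's inequality.

By (4.2), the absolute value in (4.1) is at most
$$2\,\mathbb E\big|\sinh(aY)e^{-a^2V/2}-aY\big|\le2\,\mathbb E\varphi_a(Y,V)+2\,\mathbb E\big[a|Y|(1-e^{-a^2V/2})\big],\tag{4.3}$$
where
$$\varphi_a(y,v)=\big(\sinh(a|y|)-a|y|\big)e^{-a^2v/2}.$$

For the second term, $\int_0^\infty(1-e^{-a^2V/2})a^{-2}\,da=\sqrt{\pi V/2}$. The Cauchy–Schwarz inequality therefore gives
$$\int_0^\infty\mathbb E\big[a|Y|(1-e^{-a^2V/2})\big]\frac{da}{a^3}\le\sqrt{\pi/2}\;\mathbb EV.$$

For the first term, $\varphi_a$ is twice continuously differentiable, vanishes at the origin, and satisfies
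$$\partial_v\varphi_a+\tfrac12\partial_y^2\varphi_a=\tfrac12a^3|y|e^{-a^2v/2}.$$
Apply Itô's formula. The stochastic integral has mean zero, because bounded quadratic variation makes $Y_\tau$ uniformly sub-Gaussian. Hence
$$\mathbb E\varphi_a(Y,V)=\frac{a^3}2\,\mathbb E\int_0^T|Y_\tau|e^{-a^2V_\tau/2}\,dV_\tau\le\frac{a^3}2\,\mathbb E\Big[Y^*\int_0^Ve^{-a^2v/2}\,dv\Big].$$
Integrating first in $a$, we obtain
$$\int_0^\infty\mathbb E\varphi_a(Y,V)\frac{da}{a^3}\le\sqrt{\pi/2}\;\mathbb E[Y^*\sqrt V]\le2\sqrt{\pi/2}\;\mathbb EV.$$

By (4.3), the $i$th integral in (4.1) is at most
$$6\sqrt{\pi/2}\;\mathbb EV\le\frac8{\rho^2}\,\mathbb E\sum_tu_{t,i}^2.$$
Sum over $i$ and use $\|u_t\|\le1$. ∎

*Proof of Theorem 3, the factor $\ln b$.* We spread the squared norm of the gradient evenly over order $\ln b$ scales. Instances with many scales also produce a logarithm, by a different argument, in the streaming lower bound of [7]. Put
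$$a_0=b^{-1/8},\qquad a_1=b^{-1/16},\qquad \lambda=\frac{128}{b\ln b},\qquad \nu(da)=\lambda a^{-3}\mathbf 1_{[a_0,a_1]}(a)\,da.$$
Take $n_s=1$, $X_s=[0,M]$ and $\chi_s(y)=a_0|y|/4$. Then
$$r_s(v)=(-v-a_0/4)_+\qquad\text{for }|v|\le M.$$

Let $J_1,\dots,J_b$ be independent, each equal to the sum of the points of a Poisson process of intensity $\nu$. Each $J_i$ is either 0 or at least $a_0$. Its mean $\bar a$ satisfies $\bar a\le\lambda/a_0=\mathcal O(b^{-7/8})$. Define
$$g^\pm=\pm(J-\bar a\mathbf 1).$$
The cumulants of a Poisson sum give
$$\mathbb E\|g^\pm\|^2=b\int a^2\,d\nu=8,\qquad \mathrm{Var}\,\|g^\pm\|^2=b\int a^4\,d\nu+\frac{128}b\longrightarrow0.$$
Since $\sqrt b\,\bar a\to0$, both $\|g^\pm\|^2$ and $\|J\|^2$ tend to 8 in probability.

Choose $\rho^2=\sigma^2/b$ in setting (a), and $\rho^2=M^2/(4b)$ in setting (b). Assumption 1 holds, and $b\rho^2\ge(M^2+\sigma^2)/8$. In (b) we have $M^4\le b$. So in both settings, with high probability,
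$$\|\omega\|\le0.6M,\qquad \max_i|\omega_i|\le b^{-1/4}\sqrt{\ln b}.$$
Consequently, with high probability, $\|g^\pm+\omega\|\le M$ and $\bar a+\max_i|\omega_i|\le a_0/4$.

On this event, the gradient $g^++\omega$ gives $\mathcal R=0$. The gradient $g^-+\omega$ gives
$$\mathcal R\ge\sum_i(J_i-a_0/2)_+^2\ge\|J\|^2/4,$$
which exceeds 1 with high probability. For large $b$, every $(1,1/3)$-test therefore satisfies
$$\mathbb E\Psi(g^+)-\mathbb E\Psi(g^-)\ge1/4.\tag{4.4}$$

We now interpolate between the two laws. For $\tau\in[0,1]$, let
$$g(\tau)=J'-J''-(2\tau-1)\bar a\mathbf 1,$$
where $J'$ and $J''$ are independent and are built like $J$, with intensities $\tau\nu$ and $(1-\tau)\nu$. The measure $\nu$ is finite and $\Psi$ has bounded derivatives. We may thus differentiate the Poisson series term by term, which gives
$$\frac d{d\tau}\mathbb E\Psi(g(\tau))=\mathbb E\sum_i\int\big[\Psi(g(\tau)+ae_i)-\Psi(g(\tau)-ae_i)-2a\,\partial_i\Psi(g(\tau))\big]\,\nu(da).$$
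By Lemma 6, this is at most $8\lambda T/\rho^2$ in absolute value. Integrating over $\tau$ and using (4.4), we get
$$T\ge\frac{\rho^2}{32\lambda}=\frac{b\rho^2\ln b}{4096}.\tag{4.5}$$
This is the required bound. ∎

The same instance shows that the logarithm is needed for choosing among candidates, which is the task of a post-optimization phase.

**Corollary 2.** *Let $X=[0,M]^n$, $\chi=0$ and $M^2\ge100\epsilon$, with $n$ large. Suppose it is promised that one of the corners $0$ and $M\mathbf 1$ has $\mathcal R\le\epsilon/2$, and that the other has $\mathcal R>\epsilon$. Identifying the former with probability $2/3$ requires $\Omega((1+\sigma^2/\epsilon)\ln n)$ calls, even for linear $F$.*

*Proof.* For a gradient $v$ with $\|v\|\le M$, the two values of $\mathcal R$ are $\|v_-\|^2$ and $\|v_+\|^2$. Use $g^\pm$ with $b=n$. Take setting (a) with $\rho^2=\sigma^2/n$ if $\sigma\ge1$, and setting (b) with $\rho^2=1/(4n)$ otherwise.

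For $v=g^++\omega$, with high probability, $\|v\|\le M$, $\|v_-\|\le0.7$ and $\|v_+\|\ge2$. For $g^-+\omega$, the two corners exchange roles. Count the choice of the corner 0 as acceptance. Then (4.4) holds, and (4.5) follows. ∎

### 4.2 For the block dimension

*Proof of Theorem 3, the case $m>10\ln b$.* We use a soft covering argument in the spirit of [11]. It must hold for all procedures at once, since the test knows the regularizer.

Let $\Gamma=N(0,9I_m/m)$ and $k=\lceil e^{m/100}\rceil$. The sets $\{v:p(v)>0\}$, with $p$ a polynomial of degree at most 2, have VC dimension $\mathcal O(m^2)$. For a class of VC dimension $d$, the expected uniform error of the empirical measure of $k$ samples is $\mathcal O(\sqrt{d/k})$ [20, Theorem 8.3.23]. So there are nonzero points $v_1,\dots,v_k$ whose uniform distribution $\hat\Gamma$ satisfies
$$\sup_{\deg p\le2}\big|\hat\Gamma\{p>0\}-\Gamma\{p>0\}\big|\le\Delta,\qquad \Delta=\mathcal O(me^{-m/200}).\tag{4.6}$$

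Let each $X_s$ be the ball of radius $M$ centered at the origin of $\mathbb R^m$. Put
$$K=\{v:\|v\|\le M,\ |\langle v,v_j\rangle|\le\tfrac32\|v_j\|\text{ for all }j\},\qquad \chi_s(y)=\max_{v\in K}\langle v,y\rangle.$$
By Moreau's decomposition, $r_s(v)=\mathrm{dist}(v,K)$ for $\|v\|\le M$.

The function $F$ depends only on the first $q$ blocks, and we apply Lemma 5 in $\mathbb R^{qm}$. In setting (a), take $q=1$ and $\rho^2=\sigma^2/m$. In setting (b), take $q=\lfloor M^2/20\rfloor$ and $\rho^2=1/(100m)$. In both settings Assumption 1 holds, and
$$q\le\sqrt b\le e^{m/20},\qquad qm\rho^2=\Omega(M^2+\sigma^2).\tag{4.7}$$

*The null law.* Let the $q$ blocks of $g$ be independent with law $\Gamma$. The entries of $g+\omega$ are independent centered Gaussians of variance at most $9.01/m$. With high probability, $\|g+\omega\|^2\le10q\le M^2/2$. The probability that some block violates one of the linear constraints of $K$ is at most $2qke^{-m/9}$, which tends to 0. Hence $\mathcal R=0$ with high probability.

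*The alternative law.* Choose $s_0\le q$ such that $\mathbb E\sum_t\|u_t^{(s_0)}\|^2\le T/q$ under the null law. Replace the law of $v:=g^{(s_0)}$ by $\hat\Gamma$. With high probability, $\|v\|\in[2.9,3.1]$, by (4.6), and $\|\omega^{(s_0)}\|\le0.2$. So with high probability $\|g+\omega\|\le M$, and
$$\mathrm{dist}(v+\omega^{(s_0)},K)\ge2.9-0.2-1.5>1.$$
For large $b$, the acceptance probability under the null law must therefore exceed that under the alternative by at least $1/4$.

*Comparison of the two laws.* Let $O$ consist of the seed, the observations, and the blocks of $g$ other than $s_0$. Let $\mathbb P_v$ be its law given $v$. Then
$$\mathcal L(v):=\frac{d\mathbb P_v}{d\mathbb P_0}(O)=\exp\big(\langle\vartheta,v\rangle-\tfrac12v^T\mathsf Av\big),\qquad \mathsf A=\rho^{-2}\sum_tu_t^{(s_0)}(u_t^{(s_0)})^T,$$
where $\vartheta$ and $\mathsf A$ are functions of $O$. Put $\bar{\mathcal L}=\int\mathcal L\,d\Gamma$ and $\iota=\ln(\mathcal L(v)/\bar{\mathcal L})$.

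Under the null law, $\mathbb E\iota$ is the mutual information of $v$ and $O$. The posterior of $v$ is Gaussian with precision matrix $(m/9)I+\mathsf A$. Thus
$$\mathbb E\iota=\tfrac12\,\mathbb E\ln\det(I+9\mathsf A/m)\le\frac{9T}{2qm\rho^2}.\tag{4.8}$$
Since $\mathbb Ee^{-\iota}=1$, we also have $\mathbb E\iota_+\le\mathbb E\iota+1$.

For every $O$, the superlevel sets of $\mathcal L$ belong to the class in (4.6). Integrating their measures over the levels from 0 to $e^{m/400}\bar{\mathcal L}$ gives
$$\int\mathcal L\,d\hat\Gamma\ \ge\ \bar{\mathcal L}-\int\mathcal L\,\mathbf 1_{\{\iota>m/400\}}\,d\Gamma-\Delta e^{m/400}\bar{\mathcal L}.$$
Now integrate over the acceptance event with respect to $\mathbb P_0$. With probability and expectation taken under the null law, this yields
$$\frac14\le\mathrm{Prob}\{\iota>m/400\}+\Delta e^{m/400}\le\frac{400(\mathbb E\iota+1)}m+o(1).$$
So $\mathbb E\iota=\Omega(m)$. By (4.8) and (4.7), $T=\Omega(m(M^2+\sigma^2))$. ∎

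**Remark 1.** In the range of Theorem 3, and for $\Lambda=1/3$, the upper and lower bounds agree up to constants in each of three cases: $m=\mathcal O(1)$; $M^2=\mathcal O(\epsilon)$; or $m\ln(M^2/\epsilon)=\mathcal O(\ln b)$. Otherwise they differ by a factor $\mathcal O(\ln(M^2/\epsilon))$, which does not depend on $n$, $m$, $b$ or $\sigma$.

### 4.3 For standard Gaussian directions

The post-optimization phases of [9, 10, 21] average difference quotients along independent $N(0,I_n)$ directions. We now show that no other use of these data can lower the exponent of $n$. The proof combines Lindeberg's replacement method with moment matching, as used for norm estimation in [17].

**Theorem 4.** *For every even $p\ge4$ there are $c_p>0$ and $n_p$ with the following property. Let $n\ge n_p$, $M^2\ge100\epsilon$, $X=[0,M]^n$ and $\chi=0$. Suppose that an $(\epsilon,1/3)$-test sees only independent directions $u_1,\dots,u_N\sim N(0,I_n)$ and one difference quotient along each. Then*
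$$N\ge c_p\,n^{1-2/p}\,\sigma^2/\epsilon.$$

*Proof.* We may assume $\sigma>0$. Let $\zeta_0$ equal $4$ with probability $1/9$, and $-1/2$ otherwise. It has mean zero. For $R>0$, solve the Vandermonde system
$$\sum_{i=1}^{p/2}c_i(iR)^j=-\mathbb E\zeta_0^j,\qquad j=1,3,\dots,p-1.$$
The right side vanishes for $j=1$, so $c_i=\mathcal O_p(R^{-3})$. Add mass $|c_i|$ at $\mathrm{sgn}(c_i)\,iR$ to the law of $\zeta_0$, and normalize. For large $R$, this gives a bounded variable $\zeta$ whose odd moments of order below $p$ vanish, and for which
$$\mathbb E\zeta_-^2<\tfrac12,\qquad 1<\mathbb E\zeta_+^2<2.$$

Take $g^\pm=\pm n^{-1/2}(\zeta_1,\dots,\zeta_n)$ with independent copies of $\zeta$, in setting (a) with $\rho^2=\sigma^2/n$. Here $\mathcal R=\|g_-\|^2$ whenever $\|g\|\le M$. The law of large numbers gives (4.4).

Given the directions, the data are equivalent to $\mathsf Ug+\rho\eta$, where $\mathsf U$ has rows $u_t/\|u_t\|$ and $\eta\sim N(0,I_N)$. Differentiating the Gaussian density shows that the conditional acceptance probability satisfies
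$$|\partial_i^p\Psi|\le\sqrt{p!}\,(\|\mathsf Ue_i\|/\rho)^p.$$
The rows of $\mathsf U$ are uniform on the sphere, so Minkowski's inequality gives $\mathbb E\|\mathsf Ue_i\|^p=\mathcal O_p((N/n)^{p/2})$.

Replace the coordinates of $g^+$ by those of $g^-$ one at a time. The Taylor terms of order below $p$ cancel in expectation. Hence
$$\tfrac14\le\mathcal O_p\Big(n\cdot n^{-p/2}\rho^{-p}(N/n)^{p/2}\Big)=\mathcal O_p\Big(n\Big(\frac N{n\sigma^2}\Big)^{p/2}\Big),$$
which is the claim. ∎

## 5 Concluding remarks

The cost of checking stationarity from function values is governed by the dimension of the largest block plus the logarithm of the number of blocks. At fixed $M^2/\epsilon\ge100$ and $\sigma^2/\epsilon>0$, the optimal cost is bounded in $n$ for smooth unconstrained problems, and is $\Theta(\ln n)$ on a box. With standard Gaussian directions, the cost on a box is $n^{1-o(1)}$.

Three points remain open. (1) We do not know whether the factor $\ln(M^2/\epsilon)$ multiplying $m$ is necessary. Our upper bound uses only the Lipschitz property of the proximal maps, and their monotonicity may remove it. (2) The lower bounds are proved at constant confidence, so the optimal joint dependence on $b$ and $\Lambda$ is undetermined. (3) The absolute constants in ZS-BST are very large, and a practical version would need a sharper analysis.

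## 6 Appendix

**Proof of Lemma 2.** We may assume $V>0$. Fix $j$. The events $\{v_s/t_s>6V/(\delta j)\}$ are independent, and their probabilities sum to at most $\delta j/6$. The probability that at least $j$ of them occur is therefore at most
$$\frac{(\delta j/6)^j}{j!}\le(e\delta/6)^j.$$
The sum over $j\ge1$ is at most $\delta$. ∎

**Proof of Lemma 3.** Consider one step, and omit the index $k$. Put
$$y_0=\langle\nabla F(x,\xi),u\rangle=\sum_{s\in A}\langle Z_s,\gamma_s\rangle.$$
By Assumption 2, the difference quotient is within $0.01$ of $y_0$. Hence $y$ is within $0.01$ of the clipped value of $y_0$.

Fix $s\in A$ and a unit vector $e\in\mathbb R^{d_s}$. Put $\zeta=\langle\gamma_s,e\rangle\sim N(0,1)$. Then $\mathbb E[y_0\zeta]=\langle z_s,e\rangle$. Given $\xi$, we can write $y_0=c\zeta+c'\zeta'$, where $\zeta'$ is an independent standard normal variable and $c^2+c'^2=\sum_{s'\in A}\|Z_{s'}\|^2$. Since $\mathbb E|\zeta|^{j+2}=(j+1)\mathbb E|\zeta|^j$, it follows that
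$$\mathbb E[y_0^2|\zeta|^j]\le W\,\mathbb E|\zeta|^{j+2},\qquad j\ge0.$$
Clipping changes $y_0$ by at most $y_0^2/(160W)$. Thus
$$|\mathbb E[y\zeta]-\langle z_s,e\rangle|\le\frac{\mathbb E|\zeta|^3}{160}+0.01\,\mathbb E|\zeta|<0.02.$$

Next, $y^2\le2y_0^2+2\cdot10^{-4}$, and $\mathbb E|\zeta|^{j+2}\le\frac32j!$ for integers $j\ge2$. Therefore
$$\mathbb E|y\zeta|^j\le\frac{j!}2\,(9W)(40W)^{j-2},\qquad j\ge2.$$
By Bernstein's inequality in moment form [6, Corollary 2.11], the average of $N$ copies of $y\zeta$ exceeds its mean by $0.03$ or more with probability at most
$$\exp\Big(-\frac{0.03^2N}{2(9W+1.2W)}\Big)\le\exp\Big(-\frac N{25000W}\Big)\le5^{-d}p.$$
Apply this to each $e$ in a $\frac12$-net of the unit sphere of size at most $5^d$. Except with probability $p$,
$$\|\hat z_s-z_s\|\le2\max_e\langle\hat z_s-z_s,e\rangle<0.1.$$
The last assertion follows because $h_s$ is 1-Lipschitz. ∎

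**Proof of Lemma 5.** This is the usual orthogonalization argument for Gaussian noise.

In setting (a), take an orthonormal basis of the span of the two points of a call. Both function values are known linear combinations of the coordinates of $g+\xi$ in this basis. These coordinates are at most two measurements of $g$, with independent $N(0,\rho^2)$ errors.

In setting (b), apply Gram–Schmidt orthonormalization to all query points in order, skipping those in the span of earlier ones. This gives at most $2N$ adaptively chosen orthonormal vectors $u_t$. The numbers $\langle u_t,g+\omega\rangle$ determine all answers. Given the past, the projection of $\omega$ onto the orthogonal complement of the earlier vectors is still centered Gaussian, with covariance $\rho^2$ times the identity of that subspace. Hence the errors $\langle u_t,\omega\rangle$ are independent $N(0,\rho^2)$ variables.

In both settings, pad with zero vectors to reach $2N$ measurements. ∎
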